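# DYNAMIC PROGRAMMING WITHOUT LOWER SEMICONTINUITY: ARBITRARY VALUE FUNCTIONS FROM A CHANGE OF FILTRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a degenerate controlled diffusion in $\mathbb R^5$, with $C_b^\infty$ coefficients, a compact action set and a bounded Borel terminal reward, which has the following property. Every $[0,1]$-valued function of time and of the first coordinate, measurable or not, is its value function before maturity, for a suitable filtration in which the driving noise is a Brownian motion. This filtration is in general not separable. The reward can be taken upper semicontinuous if the value is prescribed only up to a given date before maturity. For a second system of the same kind, both inequalities of the weak dynamic programming principle, and both viscosity properties, fail on the Wiener space with its own filtration, for a suitable driving Brownian motion. None of this can occur if the reward is lower semicontinuous or the diffusion is uniformly elliptic.

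**Key words.** Optimal control, weak dynamic programming, viscosity solutions, strong and weak formulations, Tsirelson's equation.

**AMS subject classifications.** Primary 49L20, 93E20; secondary 49L25, 60H10.

## 1. Introduction

Let $W$ be a Brownian motion in a filtration $\mathbb F$, let $X^\nu_{t,x}$ be a diffusion driven by $W$ and controlled by an $\mathbb F$-predictable process $\nu$, and set

$$V(t,x):=\sup_\nu\mathbb E\big[f(X^\nu_{t,x}(T))\big]$$

for a bounded Borel function $f$. At a deterministic date $s\in[t,T]$, the weak dynamic programming principle (DPP) of Bouchard and Touzi [1] reads

$$\sup_\nu\mathbb E\big[V_*(s,X^\nu_{t,x}(s))\big]\;\le\;V(t,x)\;\le\;\sup_\nu\mathbb E\big[V^*(s,X^\nu_{t,x}(s))\big],\tag{1.1}$$

where $V_*$ and $V^*$ are the semicontinuous envelopes of $V$. Its version for stopping times shows that $V$ is a viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation, with no need to know that $V$ is measurable.

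The application to diffusions in [1] rests on two hypotheses: $f$ is lower semicontinuous, and $\mathbb F$ is generated by the driving noise. Either one can be removed. In the natural filtration, measurable selection gives the classical DPP for Borel rewards, see El Karoui and Tan [4], and Claisse, Talay and Tan [2] for the conditioning step. For continuous rewards, and hence for lower semicontinuous ones, the value does not depend on the filtration, see Krylov [7], Fleming and Soner [6], and [4].

Control problems are often posed on an arbitrary filtered space, see e.g. Pham [10]. Since the envelopes in (1.1) are there to absorb irregularities of $V$, one may hope to remove both hypotheses, at least for the right-hand inequality, which needs no selection of controls. We show that this is impossible, and that no other principle can take the place of (1.1). For one fixed system with smooth coefficients and one fixed Borel reward, we prove in Section 4 that

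$$\text{for every } v:[0,T)\times\mathbb R\to[0,1]\text{ there is a filtration for which } V(t,x)=v(t,x_1)\text{ on }[0,T)\times\mathbb R^5 .$$

The same holds up to a given date $T_0<T$ with $f$ the indicator of a closed set. Thus $V$ can be non-measurable, or smooth and nowhere a solution of the HJB equation. For the Borel reward, the strong formulation of the problem has value identically $0$ before $T$, and the weak formulation has value identically $1$.

The closest earlier result that we know is due to Yong and Zhang [14], who showed that open-loop and closed-loop values can differ in a path dependent problem. Cox and Robinson [3] met an equation without strong solution in a Markov control problem, and proved that the strong and weak values nevertheless agree there. It is not hard to create a gap at special initial points by imposing such an equation as a constraint. Our construction has to do two further things. It must make an arbitrarily small violation of the constraint irreparable, while leaving the target within reach of every initial point. It must also give each initial pair $(t,x_1)$ its own equation, which cannot be solved with the help of the solutions of all the others.

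The basic ingredient is not new. It is the circular form of Tsirelson's equation [12] studied by Émery and Schachermayer [5]. As in Larsson and Ruf [9] and in [3], it appears as the angle of a planar process with deterministic radius.

The systems are defined in Section 2 and analysed in Section 3. Section 4 contains the main result. In Section 5, we show that the failure does not require an exotic probability space: on the Wiener space, any smooth function of $(t,x_1)$ is a value function on a given compact subset of $[0,T_0]\times\mathbb R$, up to an affine normalization. Section 6 shows that the degeneracy of the examples is necessary.

## 2. The stochastic control problem

By a *basis* we mean a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial, together with an $\mathbb F$-Brownian motion $W$. The basis is *natural* if $\mathbb F$ is the augmented filtration of $W$.

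Let $U$ be a compact subset of a Euclidean space, and let $\mathcal U$ be the set of $U$-valued predictable processes. Given bounded Lipschitz coefficients $\mu,\sigma$, we denote by $X^\nu_{t,x}$ the solution of

$$dX(s)=\mu(s,X(s),\nu_s)\,ds+\sigma(s,X(s),\nu_s)\,dW_s,\qquad X(t)=x,$$

and we put

$$J(t,x;\nu):=\mathbb E\big[f(X^\nu_{t,x}(T))\big],\qquad V(t,x):=\sup_{\nu\in\mathcal U}J(t,x;\nu).$$

The associated HJB equation, which does not depend on the basis, is

$$-\partial_tV-\sup_{u\in U}\Big\{\mu(\cdot,u)\cdot DV+\tfrac12\mathrm{Tr}\big[\sigma\sigma^{\top}(\cdot,u)D^2V\big]\Big\}=0.\tag{2.1}$$

REMARK 2.1. In [1], the controls used from time $t$ on are independent of $\mathcal F_t$. In our examples the supremum is attained by such a control, so the results hold under either convention.

We now describe the systems. Fix $0<T_0<t_0<t_1<\cdots$ with $t_n\uparrow T$ and $t_{n+1}-t_n\le1$. We call $[t_n,t_{n+1}]$ *round* $n$, and divide it into four consecutive open intervals of equal length:

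- a *steering* phase $A_n$;
- an *inspection* $B_n$;
- a *test* $C_n=(s_n,e_n)$;
- a second inspection $D_n$.

Choose $0\le\alpha_n\in C_c^\infty(A_n)$ and $\beta_n\in C_c^\infty(B_n\cup D_n)$ with

$$\int\alpha_n=\int_{B_n}\beta_n^2=\int_{D_n}\beta_n^2=1.$$

The state is $x=(\ell,\xi,z,y)\in\mathbb R\times\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^5$, and we call $\ell=x_1$ the *label*. The action set is $U=[-1,1]^4$, and we write $w=u_1+iu_2$. The Brownian motion $W=(W^1,W^2)$ is two-dimensional.

The dynamics involve a smooth function $\chi:[0,T]\to[0,1]$ equal to $1$ on $[0,T_0]$, and $C_b^\infty$ functions $p:\mathbb R\to[1,2]$ and $\phi_n:\mathbb R\to[0,1]$. We use two choices.

**System I.** $\chi\equiv1$, $\;p(\ell)=\frac32+\frac1\pi\arctan\ell$, and $\phi_n\equiv1$.

**System II.** $\chi>0$ on $[0,t_0)$, $\chi=0$ on $[t_0,T]$, $\;p\equiv1$, and $\{\phi_n>0\}=I_n$, where $(I_n)_{n\ge0}$ enumerates the nonempty bounded open intervals with rational endpoints.

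For $t\in C_n$, set

$$R_n(t):=\exp\Big(-\frac1{t-s_n}-\frac1{e_n-t}\Big)\le\frac14,\qquad a_n(t,\ell):=(t-s_n)^{-p(\ell)},$$

and let both functions vanish outside $C_n$. Let $g_0:=1$, and $g_n(y):=\sin(2^n\pi y)$ for $n\ge1$. The state equation is

$$\begin{aligned}
d\ell&=\chi\,dW^1,\\
d\xi&=\sum_n\delta_n\,w\,\Big[\big(\alpha_n+R_n'-\tfrac12a_n^2R_n\big)\,dt+i\,a_nR_n\,dW^2\Big],\\
dz&=\sum_n\Big[\delta_n\alpha_nu_3+\varepsilon_nR_n\,\phi_n(\ell)\,h_n\Big]dt,\\
dy&=\sum_n\Big[\delta_n\alpha_n\,g_n(y)\,u_4\,dt+\varepsilon_n\beta_n\sin(\pi z/\delta_n)\,dW^2\Big],
\end{aligned}\tag{2.2}$$

where

$$h_n:=(1-|w|^2)^2+\sin^2\!\big(\pi\,\mathrm{Re}(\xi/\delta_n-R_nw)\big)+\sin^2\!\big(\pi\,\mathrm{Im}(\xi/\delta_n-R_nw)\big)\in[0,3].$$

The constants are chosen as follows. Since $R_n$ is flat at both ends of $C_n$, each term of (2.2) is in $C_b^\infty([0,T]\times\mathbb R^5\times U)$. Put $\delta_0=\varepsilon_0=1$. For $n\ge1$, first take $0<\delta_n\le e^{-2n^2}$, with $\delta_{n-1}/\delta_n$ an integer, so small that the terms with prefactor $\delta_n$ have $C^n$ norm at most $2^{-n}$. Then take $0<\varepsilon_n\le\delta_n$ so that the same holds for the terms with prefactor $\varepsilon_n$. The coefficients of (2.2) are then in $C_b^\infty([0,T]\times\mathbb R^5\times U)$.

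Finally, let $\mathbb D$ be the set of dyadic rationals. We consider the two rewards

$$f_{\mathbb D}(x):=\mathbf 1_{\{y\in\mathbb D\}}\qquad\text{and}\qquad f_{\mathbb Z}(x):=\mathbf 1_{\{y\in\mathbb Z\}}.$$

The second one is upper semicontinuous.

REMARK 2.2. The variable $z$ records the errors made during a test, and the next inspection converts them into a random displacement of $y$. For later use, note that $z$ is constant during an inspection, and that its increment over $C_n$ belongs to $[0,\delta_n)$.

## 3. Reduction to an equation on the circle

In this section, the basis is arbitrary and the system is either of the two above. We consider continuous adapted complex processes $\Theta$ on the open interval $C_n$ such that

$$\Theta_r=\Theta_s\exp\Big(i\int_s^rb\,dW^2\Big),\qquad s_n<s<r<e_n.\tag{3.1}$$

The first lemma is the classical argument for Tsirelson's equation, see [11, Chapter IX] and [5].

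LEMMA 3.1. *Let $b$ be a real continuous process on $C_n$, adapted to the filtration of $W^1$, with $\int_{s_n}^sb^2=\infty$ a.s. for all $s\in C_n$. If $\Theta$ is bounded and satisfies (3.1), then*

$$\mathbb E\big[\Theta_r\,\big|\,\mathcal F_{s_n}\vee\sigma(W)\big]=0\quad\text{for all }r\in C_n .$$

*Proof.* Let $s_n<s<s'<r$, and let $\mathcal K_{s'}$ be generated by $\mathcal F_{s_n}$, $W^1$, and the increments of $W^2$ after $s'$. The increments of $W^2$ on $[s,s']$ are independent of $\mathcal F_s\vee\mathcal K_{s'}$. In the product

$$\Theta_r=\Theta_s\;e^{i\int_s^{s'}b\,dW^2}\;e^{i\int_{s'}^rb\,dW^2},$$

the first and last factors are measurable with respect to this $\sigma$-algebra, and so is $b$. Hence

$$\big|\mathbb E[\Theta_r\,|\,\mathcal F_s\vee\mathcal K_{s'}]\big|\le\|\Theta\|_\infty\exp\Big(-\frac12\int_s^{s'}b^2\Big).$$

Conditioning on $\mathcal K_{s'}$ and letting $s\downarrow s_n$ gives $\mathbb E[\Theta_r|\mathcal K_{s'}]=0$. As $s'\downarrow s_n$, the $\sigma$-algebras $\mathcal K_{s'}$ increase and generate $\mathcal F_{s_n}\vee\sigma(W)$. We conclude by martingale convergence. $\square$

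Fix an initial condition $(t,x)$ with $t<T$, and set $m=m(t):=\min\{n:t_n>t\}$. The label $\ell_s=x_1+\int_t^s\chi\,dW^1$ does not depend on the control. For $n\ge m$, we introduce two terms.

- An *$n$-rotor* for $(t,x_1)$ is a continuous adapted process $\Theta$ on $C_n$, with $|\Theta|\in\{0,1\}$, which satisfies (3.1) for $b=a_n(\cdot,\ell)$. Its modulus is constant in time, and we say that it is *on* when $|\Theta|=1$.
- Round $n$ is *active* if $\phi_n(\ell)>0$ on $C_n$. In both systems, $\phi_n(\ell)$ is constant on $C_n$.

Given continuous adapted processes $\Theta^n$ on $C_n$, $n\ge m$, with $|\Theta^n|\le1$, we define a control $\nu[\Theta]$. It vanishes outside $A_m\cup\bigcup_{n\ge m}C_n$. On $C_n$, it is given by $w=\Theta^n$ and $u_3=u_4=0$. On $A_m$, it is constant in time, equal to a Borel function of $X(t_m)$ chosen so that, at the end of $A_m$,

$$\xi\in\delta_m(\mathbb Z+i\mathbb Z),\qquad z\in\delta_m\mathbb Z,\qquad y\in\mathbb D,\qquad\text{and }y\in\mathbb Z\text{ if }m=0.\tag{3.2}$$

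Such a choice is possible. A constant action on $A_m$ moves $\xi$ by $\delta_mw$ and $z$ by $\delta_mu_3$. If $m=0$, it moves $y$ by $u_4$. If $m\ge1$ and $g_m(y)=0$, then $y\in\mathbb D$ already. In the remaining case, the final value of $y$ is a continuous strictly monotone function of $u_4$, and we aim at the first point of its range in a fixed enumeration of $\mathbb D$.

PROPOSITION 3.2.

(i) *If each $\Theta^n$ is an $n$-rotor, then the control $\nu[\Theta]$ gives $y_T\in\mathbb D$ a.s. on the event where $\Theta^n$ is on for every active $n\ge m$. If $t\le T_0$, it gives $y_T\in\mathbb Z$ a.s. on this event.*

(ii) *For every $\nu\in\mathcal U$, there are $n$-rotors $\Theta^n$, $n\ge m$, such that, a.s. on $\{y_T\in\mathbb D\}$, $\Theta^n$ is on for all but finitely many active $n$.*

*Proof.* **1.** We start with (i). For a rotor, Itô's formula gives

$$d(R_n\Theta^n)=\Theta^n\big[(R_n'-\tfrac12a_n^2R_n)\,ds+ia_nR_n\,dW^2\big].$$

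Therefore $\xi=\xi_{s_n}+\delta_nR_n\Theta^n$ on $C_n$, and $\xi_{e_n}=\xi_{s_n}$. The lattices $\delta_n\mathbb Z$ increase with $n$, so (3.2) implies that $h_n=0$ on $C_n$ whenever $\Theta^n$ is on. On the event in (i), $z$ is thus constant after $A_m$. Then $\sin(\pi z/\delta_n)=0$ for all $n\ge m$, and $y$ is constant after $A_m$ as well.

**2.** Let now $\nu$ be arbitrary. We claim that, a.s. on $\{y_T\in\mathbb D\}$,

$$z\text{ is constant on }C_n\text{ for all large }n.\tag{3.3}$$

Fix $k\ge m\vee1$ and $q\in2^{-k}\mathbb Z$, and follow $Y:=y-q$ through a round $n\ge k$. It does not move during the test. Since $|g_n(y)|\le2^n\pi|Y|$ and $2^n\pi\delta_n\le1$, Gronwall's lemma shows that the steering phase multiplies $|Y|$ by at least $e^{-1}$.

An inspection replaces $Y$ by $Y+cN$. Here $c=\varepsilon_n\sin(\pi z/\delta_n)$ is known when the inspection starts, and $N$ is a standard normal variable independent of the past. For real numbers $(Y,c)\ne(0,0)$ and $0\le\eta\le\frac12$, we have

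$$\mathbb P\big[|Y+cN|\le\eta|Y|\big]\le\eta.\tag{3.4}$$

Indeed, the probability is zero if $cY=0$. Otherwise, with $\kappa=|Y/c|$, the event confines $N$ to an interval of length $2\eta\kappa$ at distance at least $\kappa/2$ from the origin, and $2\kappa e^{-\kappa^2/8}\le\sqrt{2\pi}$.

Let $G$ be the event that $c\neq0$ in some inspection of some round $n\ge k$. By (3.4) with $\eta=0$, a.s. on $G$, $Y$ is nonzero at the end of that inspection and of all later phases. By (3.4) with $\eta=(n+1)^{-2}$ and the Borel–Cantelli lemma, we then have $|Y_{t_{n+1}}|\ge e^{-1}(n+1)^{-4}|Y_{t_n}|$ for all large $n$. Hence, a.s. on $G$, there is a random $K>0$ with

$$|y_{t_n}-q|\ge Ke^{-n}(n!)^{-4}\quad\text{for all large }n.$$

On the other hand, a.s. the two normal variables of round $j$ are bounded by $j$ in absolute value for all large $j$, so that

$$|y_T-y_{t_n}|\le\sum_{j\ge n}(\delta_j+2j\varepsilon_j)\le e^{-n^2}\quad\text{for all large }n.$$

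The two estimates show that $y_T\ne q$ a.s. on $G$. There are countably many pairs $(k,q)$. Thus, a.s. on $\{y_T\in\mathbb D\}$, we have $z\in\delta_n\mathbb Z$ on both $B_n$ and $D_n$ for all large $n$. By Remark 2.2, this proves (3.3).

**3.** It remains to construct the rotors. For $s\in C_n$, let

$$Q_s:=\Big\{\int_{s_n}^sh_n\,dr=0\Big\},\qquad\vartheta_s:=\frac{\xi_s-\xi_{s_n}}{\delta_nR_n(s)} .$$

The events $Q_s$ increase as $s\downarrow s_n$, so their union $Q$ belongs to $\mathcal F_{s_n}$.

On $Q_s$, we have $|w|=1$ and $\xi/\delta_n-R_nw\in\mathbb Z+i\mathbb Z$ a.e. on $(s_n,s)$. The continuous path $\xi/\delta_n$ then stays within distance $1/4$ of the lattice, so the lattice point is always the same. Since $R_n(s_n)=0$, this point is $\xi_{s_n}/\delta_n$. Consequently, on $Q_s$, we have $\vartheta=w$ a.e. on $(s_n,s)$, and $|\vartheta|=1$ on $(s_n,s]$.

For $s'\in C_n$ and $\mathcal E:=\exp(-i\int_{s'}^{\cdot}a_n\,dW^2)$, Itô's formula gives

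$$d(\mathcal E\vartheta)=\mathcal E\,(w-\vartheta)\Big[\Big(\frac{R_n'}{R_n}+\frac{a_n^2}2\Big)dr+ia_n\,dW^2\Big]\quad\text{on }[s',e_n).$$

A continuous local martingale is constant on the intervals where its bracket is constant. Hence, a.s. on $Q_s$, $\vartheta$ satisfies (3.1) on $(s_n,s]$ with $b=a_n(\cdot,\ell)$. Take $\tau_j\downarrow s_n$ and put

$$\Theta^n_r:=\lim_{j\to\infty}\mathbf 1_Q\,\vartheta_{\tau_j}\exp\Big(i\int_{\tau_j}^ra_n\,dW^2\Big),\qquad r\in C_n.$$

The sequence is a.s. eventually constant, and it defines an $n$-rotor which is on exactly on $Q$. If round $n$ is active and $z$ is constant on $C_n$, then $Q$ occurs. Assertion (ii) now follows from (3.3). $\square$

## 4. Arbitrary value functions for general filtrations

The following theorem is the main result. The coefficients and the rewards are fixed, and only the basis depends on $v$.

THEOREM 4.1. *Consider System I, and let $v:[0,T)\times\mathbb R\to[0,1]$ be any function. There is a basis on which*

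$$V(t,x)=v(t,x_1)$$

*for all $(t,x)\in[0,T)\times\mathbb R^5$ if $f=f_{\mathbb D}$, and for all $(t,x)\in[0,T_0]\times\mathbb R^5$ if $f=f_{\mathbb Z}$. At these points, the supremum is attained by a control independent of $\mathcal F_t$. For $v\equiv0$, the basis can be taken natural.*

We first list some consequences.

COROLLARY 4.2. *Consider System I.*

(i) *For each of the two rewards, each inequality in (1.1) fails on some basis, the side which should be smaller being $1$ and the other one $0$. There is also a basis on which $V$ is not Lebesgue measurable.*

(ii) *For $f=f_{\mathbb D}$, there is a basis on which $V$ is smooth on $[0,T)\times\mathbb R^5$ and violates the supersolution inequality for (2.1) at every point of this set. The same holds for the subsolution inequality.*

(iii) *For $f=f_{\mathbb D}$ and all $(t,x)\in[0,T)\times\mathbb R^5$, the value on a natural basis is $0$, and the supremum of the values over all bases is $1$.*

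*Proof.* For (i), take $v=\mathbf 1_{\{t\ge T_0/2\}}$ or $v=\mathbf 1_{\{t<T_0/2\}}$, with $t=0$ and $s=3T_0/4$ in (1.1). Then take the indicator of a non-measurable set of labels. For (ii), take $v=t/T$ and $v=1-t/T$. For (iii), take $v\equiv0$ and $v\equiv1$, and note that all natural bases give the same value. $\square$

*Proof of Theorem 4.1.* **1.** We first build the basis. For $\lambda=(t,x_1)\in[0,T)\times\mathbb R$, write $\ell^\lambda_s=x_1+W^1_s-W^1_t$, $s\ge t$. On a complete product space, take a Brownian motion $W$ and, independently of it, independent variables $\gamma_{\lambda,n}$, uniform on the unit circle, indexed by all $\lambda=(t,x_1)$ and $n\ge m(t)$. With $\bar s_n$ the midpoint of $C_n$, set

$$\Theta^{\lambda,n}_s:=\gamma_{\lambda,n}\exp\Big(i\int_{\bar s_n}^sa_n(r,\ell^\lambda_r)\,dW^2_r\Big),\qquad s\in C_n,$$

where $\int_{\bar s_n}^s=-\int_s^{\bar s_n}$ for $s<\bar s_n$. Let $\mathbb G=(\mathcal G_s)$ be the usual augmentation of the filtration generated by $W$ and all these processes.

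We check that $W$ is a $\mathbb G$-Brownian motion. By (3.1), the raw $\sigma$-algebra at time $s$ is generated, up to null sets, by $W$ on $[0,s]$ and by a single value of each $\Theta^{\lambda,n}$ with $s_n<s$, taken at a date not later than $s$. These values are the $\gamma_{\lambda,n}$ multiplied by unimodular functions of $W$. Conditionally on $W$, they are independent and uniform, so they form a family independent of $W$. The raw $\sigma$-algebra is therefore independent of the increments of $W$ after $s$, and this property passes to the usual augmentation.

For each $\lambda=(t,x_1)$, choose an event $E_\lambda$ of probability $v(\lambda)$ which depends only on $W^2_{t_{m(t)}}-W^2_t$. Let $\mathbb F\subset\mathbb G$ be the usual augmentation of the filtration generated by $W$ and the processes $\mathbf 1_{E_\lambda}\Theta^{\lambda,n}$. Both filtrations agree with that of $W$ up to $t_0$, so both define bases. If $v\equiv0$, then $\mathbb F$ is natural. We compute the value for $\mathbb F$.

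**2.** Fix $(t,x)$ and let $\lambda=(t,x_1)$. The processes $\mathbf 1_{E_\lambda}\Theta^{\lambda,n}$, $n\ge m(t)$, are rotors for $\lambda$, and they are all on when $E_\lambda$ occurs. Proposition 3.2(i) gives $V(t,x)\ge v(\lambda)$ in both cases of the theorem.

The control used here is a function of the increments of $W$ after $t$ and of the $\gamma_{\lambda,n}$ with $n\ge m(t)$. The former are independent of $\mathcal F_t$. The latter are independent of $\mathcal F_t\vee\sigma(W)$, which involves only $W$ and the variables $\gamma_{\lambda',n'}$ with $n'<m(t)$. So the control is independent of $\mathcal F_t$.

**3.** We now show that, in the filtration $\mathbb F$, every $n$-rotor $\Theta$ for $\lambda$ vanishes outside $E_\lambda$. Let

$$\Xi:=\mathbf 1_{E_\lambda^c}\Theta_{\bar s_n},\qquad\mathcal H:=\mathcal G_{s_n}\vee\sigma(W)\vee\sigma\big(\gamma_{\lambda',n}:\lambda'\ne\lambda\big).$$

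Before time $e_n$, every generator of $\mathbb F$ is $\mathcal H$-measurable, except for the values of $\mathbf 1_{E_\lambda}\Theta^{\lambda,n}$, which vanish on $E_\lambda^c$. Hence $\Xi$ is $\mathcal H$-measurable.

Take distinct indices $\lambda_1,\dots,\lambda_N\ne\lambda$ for which $\gamma_{\lambda_j,n}$ is defined, and nonzero integers $k_1,\dots,k_N$, where $N\ge0$. Put $\lambda_0=\lambda$ and $k_0=1$. The bounded $\mathbb G$-adapted process

$$\mathbf 1_{E_\lambda^c}\,\Theta\,\prod_{j=1}^N\big(\Theta^{\lambda_j,n}\big)^{k_j}$$

satisfies (3.1) with

$$b_r=\sum_{j=0}^Nk_j\,(r-s_n)^{-p(\ell^{\lambda_j}_r)}.$$

The difference between two of the labels $\ell^{\lambda_j}_{s_n}$ is either a nonzero constant or a nondegenerate Gaussian variable. These labels are thus a.s. distinct, and so are their images under the injective function $p$. By continuity of the labels, the term with the largest exponent at $s_n$ dominates the others as $r\downarrow s_n$. Since $p\ge1$, we obtain $\int_{s_n}^sb^2=\infty$ a.s. for all $s\in C_n$. Lemma 3.1, applied in $\mathbb G$, yields

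$$\mathbb E\Big[\Xi\;\Phi\prod_{j=1}^N\gamma_{\lambda_j,n}^{\,k_j}\Big]=0$$

for every bounded $\mathcal G_{s_n}\vee\sigma(W)$-measurable $\Phi$. The variables $\Phi\prod_j\gamma_{\lambda_j,n}^{k_j}$ generate $\mathcal H$ and form a family stable under products and conjugation. Their span is therefore dense in $L^2(\mathcal H)$, and $\Xi=0$ a.s.

**4.** In System I all rounds are active. By Step 3 and Proposition 3.2(ii), under any control, the event $\{y_T\in\mathbb D\}$ is contained in $E_\lambda$ up to a null set. Since $\mathbb Z\subset\mathbb D$, we get $V(t,x)\le v(\lambda)$ for both rewards. $\square$

REMARK 4.3. (*The date $T_0$*) For an upper semicontinuous reward and bounded coefficients, $\limsup_{(t,x')\to(T,x)}V(t,x')\le f(x)$ on every basis. The value for $f_{\mathbb Z}$ can therefore not be prescribed freely on the whole of $[0,T)$. The date $T_0$ can be taken as close to $T$ as we wish when the system is built.

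REMARK 4.4. (*Assumption A of* [1]) In [1], the filtrations are generated by a finite-dimensional process with independent increments, in order to obtain the independence property of [1, Remark 2.1]. This property and Assumption A of [1] do not by themselves imply the lower bound [1, (3.2)].

To see this, take $f=f_{\mathbb D}$ and $v=\mathbf 1_{\{t\ge\tau\}}$ with $\tau=T_0/2$. Let $\mathbb F^t$ be the augmented filtration generated by the increments of $W$ after $t$ and by the $\Theta^{(t',x_1'),n}$ with $t'\ge t\vee\tau$. By the argument of Step 2, $\mathcal F_T^t$ is independent of $\mathcal F_t$, and restricting to $\mathbb F^t$-predictable controls does not change $V(t,\cdot)$.

Conditions A1–A3 are immediate. In A4-a, the conditional reward is $0$ if $t<\tau$, and otherwise the reward $1$ is attainable from every later initial condition before $T$. For A4-b, let $\theta\le s$ be a stopping time and let $\tilde\nu$ be $\mathbb F^s$-predictable. Given $\mathcal F_\theta$, the pair $(W_{\cdot\vee\theta}-W_\theta,\tilde\nu)$ has the law of $(W_{\cdot\vee r}-W_r,\tilde\nu)$ at $r=\theta$, and this law determines that of the terminal state.

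However, $\varphi=\mathbf 1_{\{\tau\le t\le T_0\}}$ is an upper semicontinuous minorant of $V$, and $V(0,\cdot)=0<1=\varphi(\tau,\cdot)$.

## 5. Smooth value functions for the Brownian filtration

The filtration of Section 4 is in general not separable. In this section, $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ is the two-dimensional Wiener space, with canonical process $Z$ and its augmented filtration. We only choose which $\mathbb F$-Brownian motion drives the state. Set $\Gamma(t):=\int_0^t\chi^2$, so that $\Gamma(t)=t$ on $[0,T_0]$.

THEOREM 5.1. *Consider System II, and let $\psi=\psi(t,\ell)\in C_b^\infty(\mathbb R^2)$. For every sufficiently small $\kappa>0$, there is a predictable process $S$ with values in $\{-1,1\}$ such that, for the Brownian motion $W=(Z^1,\int S\,dZ^2)$,*

$$V(t,x)=\tfrac12+\kappa\,\partial_\ell^2\psi(\Gamma(t),x_1)$$

*on $[0,T)\times\mathbb R^5$ if $f=f_{\mathbb D}$, and on $[0,T_0]\times\mathbb R^5$ if $f=f_{\mathbb Z}$. At these points, the supremum is attained by a control adapted to the increments of $Z$ after $t$.*

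Every smooth function agrees on a given compact set with some $\partial_\ell^2\psi$: integrate twice in $\ell$ and multiply by a cutoff. This gives the statement announced in the introduction. A simple choice of $\psi$ already has the following consequence.

COROLLARY 5.2. *For System II and each of the two rewards, there is a Brownian motion on the Wiener space for which both inequalities in (1.1) fail, and $V$ is neither a viscosity subsolution nor a viscosity supersolution of (2.1). For $f=f_{\mathbb D}$, this happens with $V\in C^\infty([0,T)\times\mathbb R^5)$.*

*Proof.* Take $\psi=-\sin\ell$, so that $V=\frac12+\kappa\sin x_1$. For $t<s<T_0$, both outer terms of (1.1) equal $\frac12+\kappa e^{-(s-t)/2}\sin x_1$. Before $T_0$, the left-hand side of (2.1) equals $\frac\kappa2\sin x_1$. It suffices to consider $x_1=\pm\pi/2$. $\square$

*Proof of Theorem 5.1.* **1.** Fix $n$, and recall that $a_n(r)=(r-s_n)^{-1}$ is now deterministic. We construct a predictable sign process $S^n$ and a continuous unimodular process $\Theta^n$ on $C_n$, adapted to the increments of $Z^2$ after $s_n$, such that

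$$\Theta^n_r=\Theta^n_s\exp\Big(i\int_s^ra_nS^n\,dZ^2\Big),\qquad s_n<s<r<e_n.\tag{5.1}$$

The coupling idea is that of [5].

Choose $\tau_k\downarrow s_n$ in $C_n$ with $\int_{\tau_k}^{\tau_{k-1}}a_n^2\ge4^k$. We define signs $S^{(k)}$ on $(\tau_k,e_n)$ inductively, and put $\Theta^{(k)}:=\exp(i\int_{\tau_k}^\cdot a_nS^{(k)}dZ^2)$. Let $S^{(0)}=1$. Let $S^{(k+1)}$ be equal to $1$ on $(\tau_{k+1},\tau_k]$, to $-S^{(k)}$ from $\tau_k$ until $\Theta^{(k+1)}$ and $\Theta^{(k)}$ meet, and to $S^{(k)}$ afterwards.

Before they meet, the ratio $\Theta^{(k+1)}/\Theta^{(k)}$ equals its value at $\tau_k$ multiplied by $\exp(-2i\int_{\tau_k}^\cdot a_nS^{(k)}dZ^2)$. If they have not met by time $\tau_{k-1}$, then

$$\Big|\int_{\tau_k}^{\tau_{k-1}}a_nS^{(k)}\,dZ^2\Big|<\pi .$$

This integral has a deterministic bracket, so it is Gaussian, with variance at least $4^k$. The probability of the last event is thus at most $3\cdot2^{-k}$. By the Borel–Cantelli lemma, $(S^{(k)},\Theta^{(k)})$ is a.s. eventually independent of $k$ on each compact subinterval of $C_n$. Its limit satisfies (5.1).

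**2.** We next write the desired value as the expectation of a random function of the terminal label. Let $L:=\Gamma(T)$, and let $M$ be the Brownian motion on $[0,L]$ given by $M_{\Gamma(t)}=\int_0^t\chi\,dZ^1$. From $(t,x)$, the terminal label is

$$\ell_T=x_1+M_L-M_{\Gamma(t)}.$$

Let $(P_r)$ be the heat semigroup with generator $\frac12\partial_\ell^2$, and put

$$\psi_\pm:=\big(\partial_t\pm\tfrac12\partial_\ell^2\big)\psi,\qquad g:=\big(\partial_t^2-\tfrac14\partial_\ell^4\big)\psi.$$

Fix $r\in[0,L]$. The functions $s\mapsto P_{r-s}\psi_+(s)$ on $[0,r]$ and $s\mapsto P_{s-r}\psi_-(s)$ on $[r,L]$ both have derivative $P_{|r-s|}g(s)$. Since $\psi_+-\psi_-=\partial_\ell^2\psi$, integration gives

$$\partial_\ell^2\psi(r)=\int_0^LP_{|r-s|}g(s)\,ds+P_r\psi_+(0)-P_{L-r}\psi_-(L).\tag{5.2}$$

Define the random continuous function

$$\rho(l):=\frac12+\kappa\Big[\int_0^Lg(s,l-M_L+M_s)\,ds+\psi_+(0,l-M_L)-\psi_-(L,l)\Big],\qquad l\in\mathbb R.$$

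It depends only on $Z^1$ up to $t_0$, and it takes values in $[0,1]$ for small $\kappa$. By (5.2),

$$\mathbb E[\rho(\ell_T)]=\tfrac12+\kappa\,\partial_\ell^2\psi(\Gamma(t),x_1).\tag{5.3}$$

**3.** Let $\zeta$ be a function of $Z^2_{t_0}$ which is uniform on $(0,1)$, and set

$$E_n:=\Big\{\sup_{I_n}\rho>\zeta\Big\}\in\mathcal F_{t_0}.$$

Let $S:=S^n$ on $C_n\times E_n$ for each $n$, and $S:=1$ elsewhere. By Lévy's characterization, $W$ is an $\mathbb F$-Brownian motion. Fix $(t,x)$. The label is constant after $t\vee t_0$, so a round $n\ge m(t)$ is active if and only if $\ell_T\in I_n$.

If $\Theta$ is any $n$-rotor, then $\mathbf 1_{E_n^c}\Theta$ satisfies (3.1) with $Z^2$ in place of $W^2$. It is $\sigma(Z)$-measurable up to null sets, so it vanishes by Lemma 3.1, applied to the basis driven by $Z$. On $\{\rho(\ell_T)<\zeta\}$, the continuity of $\rho$ provides infinitely many active $n$ for which $E_n$ fails. By Proposition 3.2(ii),

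$$V(t,x)\le\mathbb P[\rho(\ell_T)\ge\zeta].$$

**4.** Conversely, let $\nu$ be the control $\nu[\cdot]$ built from the processes $\mathbf 1_{\{\ell_T\in I_n\}}\Theta^n$ of Step 1. It vanishes before $t_m$, so $X(t_m)$ involves $W^2$ only through inspections, where $dW^2=dZ^2$. Hence $\nu$ is adapted to the increments of $Z$ after $t$.

Let $\nu'$ be built in the same way from the processes $\mathbf 1_{E_n}\mathbf 1_{\{\ell_T\in I_n\}}\Theta^n$, which are rotors by (5.1). On the event $\{\rho(\ell_T)>\zeta\}\in\mathcal F_{t_m}$, $E_n$ occurs for every active $n$. On this event, the controls $\nu$ and $\nu'$ coincide, and so do their state processes. Proposition 3.2(i) gives

$$J(t,x;\nu)\ge\mathbb P[\rho(\ell_T)>\zeta]$$

in both cases of the theorem. As $\zeta$ is uniform and independent of $Z^1$, the two bounds equal $\mathbb E[\rho(\ell_T)]$, and (5.3) completes the proof. $\square$

## 6. Cases where the basis is irrelevant

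We return to general bounded Lipschitz coefficients in $\mathbb R^d$ and a compact action set. Denote by $V^\circ$ the value on a natural basis. Clearly $V^\circ\le V$ on every basis. We use three known facts.

**F1.** For bounded Lipschitz $f$, the value is the same on all bases. It is continuous on $[0,T]\times\mathbb R^d$ and is a viscosity solution of (2.1). See [6, Chapters IV and V], [7] and [4, Section 4].

**F2.** For bounded Borel $f$, $V^\circ$ is universally measurable and, on a natural basis, $V^\circ(t,x)=\sup_\nu\mathbb E[V^\circ(s,X^\nu_{t,x}(s))]$ for $t\le s\le T$. See [4, Section 3].

**F3.** If $\sigma\sigma^\top\ge cI$ for some $c>0$, then uniformly bounded continuous viscosity solutions of (2.1) are locally equi-Hölder in the interior of their domain. This is the Krylov–Safonov estimate, see [8, 13].

Case (a) below is known, and is recalled for comparison with the examples.

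PROPOSITION 6.1. *Let $f$ be bounded and Borel. Assume that* (a) *$f$ is lower semicontinuous, or that* (b) *$\sigma\sigma^\top\ge cI$ for some $c>0$. Then, on every basis, $V=V^\circ$ and (1.1) holds.*

*Proof.* **1.** In case (a), $f$ is an increasing limit of bounded Lipschitz functions. The equality $V=V^\circ$ follows from F1 and monotone convergence.

**2.** In case (b), fix a basis and a control. By Lusin's theorem, $f$ has bounded upper semicontinuous minorants whose expected rewards under this control are arbitrarily close to that of $f$. We may therefore assume that $f$ is upper semicontinuous.

Let $f_k\downarrow f$ be bounded and Lipschitz, with value functions $V_k$, and let $\bar V:=\lim_kV_k$. Then $V\le\bar V$, and F1 gives

$$\limsup_{(s,x')\to(T,x)}\bar V(s,x')\le f(x).\tag{6.1}$$

Extend the coefficients to negative times by their values at $t=0$. By F3, $\bar V$ is continuous on $[0,T)\times\mathbb R^d$ and the convergence is locally uniform there. The coefficients being bounded, the laws of $X^\nu_{t,x}(s)$ are tight uniformly in $\nu$. We can thus pass to the limit in F2. On a natural basis, this gives

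$$\bar V(t,x)=\sup_\nu\mathbb E\big[\bar V(s,X^\nu_{t,x}(s))\big],\qquad t<s<T.$$

Here $\nu$ may be taken adapted to the increments of $W$ after $t$, see [1, Remark 5.2].

Fix $\varepsilon>0$ and $t=\tau_0<\tau_1<\cdots$ with $\tau_j\uparrow T$. We apply the covering argument of [1] at each $\tau_j$. The function $\bar V(\tau_j,\cdot)$ is continuous, and so is $x'\mapsto\mathbb E[\bar V(\tau_{j+1},X^\nu_{\tau_j,x'}(\tau_{j+1}))]$ for fixed $\nu$. Hence $\mathbb R^d$ has a countable Borel partition such that, on each cell, a single control is $\varepsilon2^{-j-1}$-optimal over $[\tau_j,\tau_{j+1}]$. Concatenating these controls, we obtain a control $\nu$ on the natural basis with

$$\mathbb E\big[\bar V(\tau_j,X^\nu_{t,x}(\tau_j))\big]\ge\bar V(t,x)-\varepsilon\quad\text{for all }j.$$

By (6.1) and Fatou's lemma, $J(t,x;\nu)\ge\bar V(t,x)-\varepsilon$. Therefore $V^\circ\ge\bar V\ge V$.

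**3.** Since $V=V^\circ$, the right-hand inequality of (1.1) follows from F2. By Step 1, applied with horizon $s$ to the reward $V_*(s,\cdot)$, the left-hand supremum is the same as on a natural basis. The left-hand inequality then also follows from F2. $\square$

For bounded Lipschitz coefficients and compact actions, each of three conditions is thus enough for (1.1): a natural basis, a lower semicontinuous reward, or uniform ellipticity. Theorems 4.1 and 5.1 show that they cannot be dropped together, even for smooth coefficients and an upper semicontinuous reward.
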